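\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\RMSE}{\mathrm{RMSE}}
\newcommand{\ESS}{\mathrm{ESS}}

\title{Critical bandwidths and a curse of dimensionality for the\\ regularized particle filter with adaptive resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regularized particle filter for a static parameter in dimension $d$. Its Gaussian kernel has $\alpha$ times the covariance of the $N$ particles, and it resamples when the effective sample size drops below $\tau N$. Carmier, Kyrgyzov and Courn\`ede asserted that every $\tau<1$ gives an error of order $n^{-1/2}$ after $n$ observations. We show that this fails above a critical bandwidth. Put $\kappa=\log(1/\tau)$. In the isotropic Gaussian model, with Monte Carlo error neglected as in their analysis, the error has a floor if $d\geq4\kappa$ and $\alpha>\kappa/(d-3\kappa)$, and this threshold is asymptotically exact as $d\to\infty$. Our main result makes no approximation. For the standard bandwidth, large $d$ and $d^3\leq N\leq((1-\varepsilon)\log_2d)^{d/2}$, the cloud expands geometrically along any infinite sequence of resamplings with effective sample size above a fixed fraction of $N$, whatever the weights. In this range the error almost surely does not tend to zero if the log-likelihoods are uniformly Lipschitz near the true value, and it is almost surely not $o(1/\sqrt{\log n})$ in the Gaussian model. A construction without Monte Carlo error shows that the underlying bandwidth threshold, $1/\log_2d$, is asymptotically exact for arbitrary weights.
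\end{abstract}

\section{Introduction}

Particle filters approximate a sequence of posterior distributions by a cloud of $N$ weighted samples. When the unknown is a static parameter, resampling alone never creates new values. The regularized particle filter (RPF) \cite{LeGland98,Musso01} repairs this by drawing the new particles from a kernel density estimate. The kernel covariance is usually a multiple $\alpha$ of the covariance of the cloud, so each resampling makes the cloud wider \cite{West93}. Carmier, Kyrgyzov and Courn\`ede \cite{CKC} showed, in a large-$N$ approximation, that resampling after every observation leaves a floor in the root mean squared error (RMSE). They proposed two remedies. One is to let $\alpha$ decrease with time. The other is to keep $\alpha$ fixed and to resample only when the effective sample size (ESS) drops below $\tau N$. Their Theorem~3 states that the second remedy gives the optimal rate $n^{-1/2}$ for every resampling ratio $\tau<1$. In this paper we determine how far that statement can hold. It is false in general, and with the standard bandwidth it fails in high dimension even for some superexponential numbers of particles.

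The reason is that the ESS rule limits what the filter can learn between two resamplings, whereas the kernel acts on all $d$ coordinates each time. We quantify this competition in two settings. The first is the isotropic Gaussian model, in the approximation of \cite{CKC}. With $\kappa=\log(1/\tau)$, the critical value of $\alpha$ is asymptotic to $\kappa/d$ (theorems \ref{th:floor} and \ref{th:rate}). For the standard bandwidth this means $(d/\kappa)^{d/2}e^{o(d)}$ particles. The negative half of the result is explicit: at $\tau=1/2$, eight million particles still leave a floor in dimension ten.

The second setting is the algorithm as it is actually run, with finitely many particles and arbitrary positive likelihoods. Suppose that $d$ is large, $N\geq d^3$ and $\alpha\geq(1+\varepsilon)/\log_2\min(d,\log N)$. We prove that if the ESS at the resampling times stays above a fixed fraction of $N$, then no choice of weights prevents the covariance determinant from growing geometrically with the number of resamplings (theorem \ref{th:growth}). The standard bandwidth meets this condition up to $N=((1-\varepsilon)\log_2d)^{d/2}$. In that range the error of the filter almost surely does not converge to zero in, for example, logistic regression with bounded covariates (corollary \ref{cor:main}). In the absence of Monte Carlo error, the threshold $1/\log_2d$ is exact for arbitrary weights, including its constant (proposition \ref{prop:sharp}).

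This obstruction differs from the classical curse of dimensionality \cite{BBL08}, in which one very informative update puts nearly all the weight on one particle. Ours operates while the weights are well spread, and it applies even if the likelihood ratios are bounded independently of $d$. Several ingredients of the picture are known. Chopin \cite{Chopin02} found geometrically spaced resampling times for static models with moves that preserve the posterior. Surace, Kutschireiter and Pfister \cite{Surace19} observed that the ESS decays on a time scale inversely proportional to the dimension. Samplers with invariant moves can be stable at polynomial cost \cite{BCJ14}, and the number of steps that the ESS rule takes in tempering is studied in \cite{CCK23}. The idea that limited selection per generation limits progress in high dimension also underlies lower bounds for evolutionary algorithms \cite{Teytaud06}. On the positive side, time-uniform error bounds for the RPF hold under mixing assumptions \cite{LeGland04}, which exclude static parameters. The consistency results of \cite{GerberDouc22,Chen24} use perturbations that vanish with time, and \cite{Chen24} allows these to be triggered by the ESS. We know of no earlier bandwidth threshold of the present kind for the ESS-triggered RPF.

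Section \ref{sec:setting} describes the algorithm and the question. Section \ref{sec:gauss} treats the Gaussian model, and section \ref{sec:general}, which can be read independently, treats general models and finite $N$. We conclude in section \ref{sec:concl}. Two technical proofs are placed in appendices.

\section{Regularization with adaptive resampling}
\label{sec:setting}

\subsection{The algorithm}

The unknown is $\theta^*\in\R^d$, the prior has a density, and observation $n$ has likelihood $g_n:\R^d\to(0,\infty)$. The data are independent of the random numbers used by the filter. We write $\nu(f)=\int f\,d\nu$, and $\log$ is the natural logarithm.

Fix $\tau\in(0,1)$ and $\alpha>0$. The filter starts from $N$ independent draws from the prior, with equal weights. At step $n$ it multiplies the weight $w^i$ of each particle $x^i$ by $g_n(x^i)$, normalizes, and computes
\[
\ESS=\Big(\sum_{i=1}^N(w^i)^2\Big)^{-1}.
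\]
If $\ESS<\tau N$, it selects $N$ ancestors according to the weights, adds independent $\Nor(0,\alpha\Sigma)$ vectors to them, and resets the weights to $1/N$. Here $\Sigma$ is the covariance matrix of the weighted cloud. Selection may be systematic, as in \cite{CKC}, or stratified or multinomial. The standard bandwidth \cite{Musso01,CKC} is
\begin{equation}
\label{eq:standard}
\alpha_h=\left(\frac{4}{N(d+2)}\right)^{2/(d+4)}.
\end{equation}
The extra factor $N/(N-1)$ in the covariance estimate of \cite{CKC} can be absorbed into $\alpha$. Our lower bounds remain valid when $\alpha$ increases.

Let $n_0=0$ and let $n_1<n_2<\dots$ be the resampling times. We call the steps $n_k+1,\dots,n_{k+1}$ \emph{stage} $k$. The particles do not move during a stage. Let $\nu_k$ be their equally weighted empirical measure. Let $\rho_k$ be their weighted empirical measure at the end of the stage, just before resampling, and let $\Sigma_k$ be its covariance matrix.

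\subsection{The question}

As in \cite{CKC}, the error counts both the bias and the spread of the cloud:
\[
\RMSE_n^2=\sum_{i=1}^Nw^i|x^i-\theta^*|^2,
\]
computed just after weighting by $g_n$. The same quantity computed just before weighting by $g_n$ is denoted by $\RMSE_{n|n-1}$. It equals $\RMSE_{n-1}$ unless step $n-1$ ended with a resampling. We put $\mathcal{E}_n=\max(\RMSE_{n|n-1},\RMSE_n)$, and this is what we mean by the error of the finite particle system.

We ask when the error is of order $n^{-1/2}$. The argument of \cite{CKC} rests on their Lemma~2, according to which the stages become geometrically longer. Its proof evaluates the ESS after a resampling at time $n$ as though the variance of the cloud were that of the exact posterior. This leaves out the inflation caused by earlier resamplings. A wider cloud triggers the next resampling sooner, and this feedback can stop the stages from growing at all.

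\section{The critical bandwidth in the linear Gaussian case}
\label{sec:gauss}

\subsection{The large-$N$ recursion}

Let $y_n=\theta^*+\eta_n$ with independent $\eta_n\sim\Nor(0,I_d)$, and take the prior $\Nor(\mu_0,\Lambda_0^{-1}I_d)$. In this section only, we adopt the approximation of \cite{CKC}: empirical averages, including those in the ESS, are replaced by integrals, while $\alpha$ is kept. The filter at the end of step $n$ is then $\Nor(\mu_n,\Lambda_n^{-1}I_d)$, and we take
\[
\RMSE_n^2=|\mu_n-\theta^*|^2+d/\Lambda_n .
\]
Each observation produces a Kalman update, which adds $1$ to the precision. Each resampling divides the precision by $1+\alpha$ and leaves the mean unchanged.

The state at the start of stage $k$ is described by $P_k=\Lambda_{n_k}$ and $z_k=\sqrt{P_k}(\mu_{n_k}-\theta^*)$. Consider one stage and drop the index $k$. After $m$ observations in this stage, put $t=m/P$ and let $W_t$ be $P^{-1/2}$ times the sum of their noises. We may regard $W$ as a standard Brownian motion in $\R^d$ observed on the grid $P^{-1}\mathbb{N}$. A particle $\mu+\xi/\sqrt P$, with $\xi\sim\Nor(0,I_d)$, has weight proportional to $\exp(u_t\cdot\xi-t|\xi|^2/2)$, where $u_t=W_t-tz$. Two Gaussian integrals give
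\begin{equation}
\label{eq:ess}
-\log\frac{\ESS}{N}=\frac d2\log\frac{(1+t)^2}{1+2t}+\frac{|u_t|^2}{(1+t)(1+2t)} .
\end{equation}
For $d=1$ this is the formula obtained in \cite{CKC}. With $\kappa=\log(1/\tau)$, the stage ends at the first grid time $T$ at which
\[
|u_t|^2>b(t):=(1+t)(1+2t)\left(\kappa-\frac d2\log\frac{(1+t)^2}{1+2t}\right).
\]
The function $b$ is negative beyond its unique positive zero $\beta$, so $T\leq\beta+1/P$. The stage contains $PT$ observations, and the next one starts from
\begin{equation}
\label{eq:chain}
P'=P\,\frac{1+T}{1+\alpha},\qquad z'=\frac{z+W_T}{\sqrt{(1+T)(1+\alpha)}} .
\end{equation}
The outcome therefore depends on how $T$ compares with $\alpha$.

\subsection{An error floor}

\begin{theorem}
\label{th:floor}
In the large-$N$ recursion, suppose that $d\geq4\kappa$ and $\alpha>\kappa/(d-3\kappa)$. Then
\[
\lim_{s\to0}\ \sup_{n\geq0}\ \Prob(\RMSE_n\leq s)=0 .
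\]
In particular, $\inf_n\E[\RMSE_n]>0$.
\end{theorem}

\begin{proof}
We first bound the mean length of a stage, uniformly in $z$. Anderson's inequality \cite{Anderson55} states that $\Prob(X+a\in A)\leq\Prob(X\in A)$ if $X$ is a centered Gaussian vector, $a$ is fixed, and $A$ is convex and symmetric. The event $\{T>t\}$ has this form, with $X$ the values of $W$ on the grid up to time $t$. Hence $\E T\leq\E T^0$, where $T^0$ is the stopping time for $z=0$.

Since $\log x\geq1-1/x$, we have $\log\frac{(1+t)^2}{1+2t}\geq t^2/(1+t)^2$. Therefore
\[
b(t)\leq\kappa(1+3t)+(2\kappa-d/2)t^2\leq\kappa(1+3t).
\]
Looking at the grid time preceding $T^0$, we get $|W_{T^0}|\leq\sqrt{\kappa(1+3T^0)}+H$, where $H$ is the largest norm among the first $\lfloor\beta P\rfloor+1$ increments of $W$. We have $\E H^4\leq(\beta P+1)P^{-2}\E|\eta_1|^4$, which tends to zero as $P\to\infty$. Optional stopping gives $\E|W_{T^0}|^2=d\,\E T^0$, so
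\[
\sqrt{d\,\E T^0}\leq\sqrt{\kappa(1+3\E T^0)}+o(1).
\]
It follows that $\limsup_{P\to\infty}\sup_z\E T\leq\kappa/(d-3\kappa)<\alpha$. For $P\geq1$ and $q>1$ we also have $\E(1+T)^q\leq(2+\beta)^{q-1}\E(1+T)$. By Eq.~(\ref{eq:chain}) there are thus $P_*\geq\max(1,P_0)$, $q>1$ and $\varrho<1$ such that
\begin{equation}
\label{eq:contract}
\E[P'^{\,q}\mid P,z]\leq(\varrho P)^q\qquad\text{whenever }P>P_* .
\end{equation}

We now pass from stages to observation times. Call a time \emph{low} if a stage starts there with $P\leq P_*$. Condition on the past up to a low time. Let $P_{(1)},P_{(2)},\dots$ be the precisions at the starts of the following stages, and let $\iota$ be the first $i\geq1$ with $P_{(i)}\leq P_*$. Then $P_{(1)}\leq(2+\beta)P_*$, and Eq.~(\ref{eq:contract}) gives
\[
\|P_{(i)}1_{\{\iota>i\}}\|_{L^q}\leq\varrho^{i-1}(2+\beta)P_* .
\]
The number of observations until the next low time is at most $(1+\beta)(P_*+\sum_iP_{(i)}1_{\{\iota>i\}})$. Its $q$-th moment is therefore at most a constant $C$, whatever the past.

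Time $0$ is low. If $j$ is the last low time up to $n$, then $\Lambda_n\leq P_*+n-j$. Summing over the values of $i=n-j$ and using Markov's inequality, we obtain for $x>P_*$
\[
\Prob(\Lambda_n>x)\leq C\sum_{i>x-P_*}i^{-q}.
\]
This tends to zero as $x\to\infty$, uniformly in $n$, and $\RMSE_n^2\geq d/\Lambda_n$.
\end{proof}

The scalar model of \cite{CKC} already provides a counterexample to their Theorem~3. For $d=1$, $N=1000$ and $\tau=0.95$, we have $\alpha_h>0.070$ and $\kappa/(1-3\kappa)<0.061$. In general, for $d\geq4\kappa$, the standard bandwidth leaves a floor whenever
\[
N<N_-(d):=\frac4{d+2}\left(\frac d\kappa-3\right)^{(d+4)/2}.
\]
Table \ref{tab:N} gives some values. The simulations in \cite{CKC} with $\tau=1/2$ estimate at most three parameters and lie outside this range.

\begin{table}[h]
\centering
\caption{Values of $N_-(d)$ for $\tau=1/2$, rounded down.}
\label{tab:N}
\medskip
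\begin{tabular}{|l|c|c|c|c|}
\hline
$d$ & 6 & 8 & 10 & 20\\
\hline
$N_-(d)$ & $2.8\times10^3$ & $1.5\times10^5$ & $8.4\times10^6$ & $1.6\times10^{16}$\\
\hline
\end{tabular}
\end{table}

\subsection{The optimal rate below the threshold}

\begin{theorem}
\label{th:rate}
Let $a,\tau\in(0,1)$. If $d$ is large enough in terms of $a$ and $\tau$, and $0<\alpha\leq a\kappa/d$, then $\sqrt n\,\RMSE_n$ is bounded in probability in the large-$N$ recursion.
\end{theorem}

\begin{proof}
Choose $a'<1$ and $\lambda\in(0,1/2)$ with $(1-2\lambda)a'>a$. Condition on the start of a stage, and put $\zeta=|z|^2/d$ and $I=\E[1-(1+T)^{-1/2}]$. For $t\leq t_1:=a'\kappa/d$, the right side of Eq.~(\ref{eq:ess}) is at most
\[
\frac d2t_1^2+\Big(\sup_{t\leq t_1}|W_t|+t_1|z|\Big)^2 .
\]
The martingale $|W_t|^2-td$ has variance $2t_1^2d\to0$ at time $t_1$. By Doob's inequality, the displayed bound tends in probability to $a'\kappa<\kappa$ as $d\to\infty$, uniformly over $\lambda\zeta\leq2$. Thus $\Prob(T>t_1)\to1$, uniformly in $P$ and in such $z$. For large $d$ we consequently have $\alpha\leq1$ and
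\begin{equation}
\label{eq:long}
\alpha\leq2(1-2\lambda)I\leq(1-2\lambda)\E T\qquad\text{whenever }\lambda\zeta\leq2 .
\end{equation}

We use the two functions $F=P(1-\lambda\zeta)$ and $V=P^{-1/2}(1+\lambda\zeta)$. Since $\E|z+W_T|^2=d(\zeta+\E T)$, Eq.~(\ref{eq:chain}) gives
\begin{equation}
\label{eq:F}
\E F'-F\geq\frac P{1+\alpha}\big((1-\lambda)\E T-\alpha+\lambda\zeta\alpha\big)\geq\frac\lambda{1+\alpha}\,\E[PT].
\end{equation}
The last step is immediate if $\lambda\zeta\geq1$, and follows from Eq.~(\ref{eq:long}) otherwise. Next, It\^o's formula gives
\[
\E\frac{|z+W_T|^2}{d(1+T)^{3/2}}\leq\zeta+\E\int_0^T(1+t)^{-3/2}dt=\zeta+2I .
\]
Using $1\leq\sqrt{1+\alpha}\leq1+\alpha/2$ and $(1+\alpha)^{-1/2}\leq1-\alpha/4$, we find
\begin{align*}
\sqrt P\,(\E V'-V)&\leq\sqrt{1+\alpha}\,(1-I)+\frac{\lambda(\zeta+2I)}{\sqrt{1+\alpha}}-1-\lambda\zeta\\
&\leq\frac\alpha2-(1-2\lambda)I-\frac{\lambda\zeta\alpha}4\leq0 .
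\end{align*}
Here the last step is immediate if $\lambda\zeta\geq2$, and follows from Eq.~(\ref{eq:long}) otherwise. So $(V_k)$ is a positive supermartingale.

Let $x\geq\max(1,P_0)$ and let $\sigma$ be the first $k$ with $P_k\geq x$. Below, $C$ denotes constants independent of $x$, $n$ and $s$. Up to and including stage $\sigma$ we have $F_k\leq P_k\leq(2+\beta)x$. Since $P_kT_k=n_{k+1}-n_k$, Eq.~(\ref{eq:F}) and optional stopping give $\E n_\sigma\leq Cx$.

The vector $M_n=\Lambda_n(\mu_n-\theta^*)$ equals $M_{n-1}+\eta_n$, divided by $1+\alpha$ if step $n$ resamples. Hence $|M_n|^2-nd$ is a supermartingale, which gives $\E|M_n|^2\leq Cn$ for $n\geq1$ and $\E|M_{n_\sigma}|^2\leq Cx$. As $\zeta_\sigma=|M_{n_\sigma}|^2/(P_\sigma d)$, we get $\E V_\sigma\leq Cx^{-1/2}$. For $s\in(0,1)$, the maximal inequality for $V$ then yields
\[
\Prob(P_k\leq sx\text{ for some }k\geq\sigma)\leq C\sqrt s .
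\]
Take $x=sn$ with $n$ large. The precision increases between resamplings, so
\[
\Prob(\Lambda_n\leq s^2n)\leq\Prob(n_\sigma>n)+C\sqrt s\leq Cs+C\sqrt s .
\]
Thus $n/\Lambda_n$ and $|M_n|^2/n$ are bounded in probability. The claim follows from $\RMSE_n^2=|M_n|^2/\Lambda_n^2+d/\Lambda_n$.
\end{proof}

Within this approximation, the transition for the standard bandwidth therefore takes place at $N=(d/\kappa)^{d/2}e^{o(d)}$.

\section{General models and finitely many particles}
\label{sec:general}

We now return to the algorithm of section \ref{sec:setting} and make no approximation. The cloud can have any shape. Its covariance may be carried by a few outliers, which one resampling can remove at little cost in ESS. We therefore compare each stage with a whole window of earlier ones.

The idea is as follows. Weights with $\ESS\geq\tau N$ can raise the mass of a set from $p$ to at most $\sqrt{p/\tau}$. A region that is narrow compared with the accumulated kernel noise has mass exponentially small in $d$, so it needs about $\log_2d$ resamplings to take over the cloud. During that time the kernel adds about $\alpha\log_2d$ times the covariance. The cloud should then expand if $\alpha\log_2d>1$.

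\subsection{A growth inequality for the covariance determinant}

Put $D(S)=(\det S)^{1/d}$ and $D_k=D(\Sigma_k)$. If $N>d$, every $\Sigma_k$ is almost surely positive definite, by induction on $k$. The squared RMSE of a cloud with covariance $S$ is at least $\operatorname{tr}S\geq d\,D(S)$.

For systematic or stratified selection, let $\tilde\rho_k$ be the empirical measure of the ancestors selected at the end of stage $k$. Particle $i$ is selected at most $Nw^i+2$ times. For multinomial selection, let $\tilde\rho_k=\rho_k$. In all three cases
\begin{equation}
\label{eq:select}
\tilde\rho_k\leq\rho_k+2\nu_k .
\end{equation}
Given the past, and given the selection in the first two cases, the new particles are independent and the average of their laws is $\tilde\rho_k*\Nor(0,\alpha\Sigma_k)$.

\begin{definition}
\label{def:balanced}
Let $B\geq1$ and $\delta\geq0$. A weighting $\rho$ of the particles of stage $k$ is \emph{$(B,\delta)$-balanced} if
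\[
\rho(f)\leq B\,\nu_k(f^2)^{1/2}+\delta\qquad\text{for all }f:\R^d\to[0,1].
\]
The stage is balanced if $\rho_k$ is. A stage $k\geq1$ is \emph{$\delta$-typical} if
\[
\nu_k(f)\leq\big(\tilde\rho_{k-1}*\Nor(0,\alpha\Sigma_{k-1})\big)(f)+\delta
\]
for all $f(x)=\exp(-(x-m)^TA(x-m))$ with $m\in\R^d$ and $A$ positive definite.
\end{definition}

By the Cauchy--Schwarz inequality, weights with $\ESS\geq N/B^2$ are $(B,0)$-balanced. The allowance $\delta$ will absorb the effect of the last observation of a stage on distant particles. The next lemma is deterministic.

\begin{lemma}
\label{lem:window}
Let $\gamma\in(0,1)$ and $\Gamma=8(B+2)^2$, and let $L\geq1$ be an integer such that
\[
2^{L+1}\log\Gamma\leq\gamma^2d,\qquad\delta\leq\Gamma^{-2^L(1+1/\gamma)} .
\]
If $k\geq L$ and the stages $k-L+1,\dots,k$ are $(B,\delta)$-balanced and $\delta$-typical, then
\[
D_k\geq\alpha e^{-3\gamma}\sum_{j=1}^LD_{k-j}.
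\]
\end{lemma}

\begin{proof}
We fit a Gaussian test function to $\rho_k$ and follow it backwards in time. Let $m$ be the mean of $\rho_k$, and define
\[
s_j=\frac{2^{j+1}\log\Gamma}{\gamma d},\qquad S_0=\Sigma_k,\qquad S_j=S_{j-1}+s_j\alpha\Sigma_{k-j},
\]
\[
f_j(x)=\exp\Big(-\frac{s_j}2(x-m)^TS_j^{-1}(x-m)\Big),\qquad\Delta_j=\log\frac{\det S_j}{\det S_{j-1}}\geq0 .
\]
By assumption $s_L\leq\gamma$. Since $s_j=2s_{j-1}$, a Gaussian integral gives
\begin{equation}
\label{eq:conv}
f_{j-1}^2*\Nor(0,\alpha\Sigma_{k-j})=e^{-\Delta_j/2}f_j .
\end{equation}
Put $a_0=\rho_k(f_0)$, and $a_j=\tilde\rho_{k-j}(f_j)$ for $1\leq j\leq L$. These numbers lie in $(0,1]$. Jensen's inequality gives $a_0\geq e^{-s_0d/2}=\Gamma^{-1/\gamma}$. At stage $k-j+1$, apply Eq.~(\ref{eq:select}) and balance, then typicality and Eq.~(\ref{eq:conv}). The result is
\begin{equation}
\label{eq:step}
a_{j-1}\leq(B+2)\big(e^{-\Delta_j/2}a_j+\delta\big)^{1/2}+\delta .
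\end{equation}

We claim that
\begin{equation}
\label{eq:square}
a_j/\Gamma\geq e^{\Delta_j/2}(a_{j-1}/\Gamma)^2\qquad(1\leq j\leq L).
\end{equation}
If this holds for the indices below $j$, then $a_{j-1}/\Gamma\geq\Gamma^{-2^{j-1}(1+1/\gamma)}$. Hence $\delta\leq a_{j-1}^2/\Gamma\leq a_{j-1}/2$. Eq.~(\ref{eq:step}) then gives $2a_{j-1}^2/\Gamma\leq e^{-\Delta_j/2}a_j+\delta$, and the claim follows for $j$.

Take logarithms in Eq.~(\ref{eq:square}), divide by $2^j$ and sum. As $a_L/\Gamma\leq1$, we obtain $\sum_j2^{-j-1}\Delta_j\leq(1+1/\gamma)\log\Gamma$, that is,
\begin{equation}
\label{eq:budget}
\sum_{j=1}^L\frac{\Delta_j}{s_jd}\leq1+\gamma .
\end{equation}
In particular $\sum_j\Delta_j/d\leq(1+\gamma)s_L\leq2\gamma$, so $D(S_j)\leq e^{2\gamma}D_k$ for all $j\leq L$. Minkowski's determinant inequality, $D(S+S')\geq D(S)+D(S')$, now gives
\[
s_j\alpha D_{k-j}\leq D(S_j)-D(S_{j-1})=D(S_j)\big(1-e^{-\Delta_j/d}\big)\leq e^{2\gamma}D_k\,\frac{\Delta_j}d .
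\]
Divide by $s_j$, sum over $j$, and use Eq.~(\ref{eq:budget}) with $1+\gamma\leq e^\gamma$.
\end{proof}

\subsection{Expansion under arbitrary weights}

For fixed $N$, atypical stages may occur infinitely often. The following lemma, proved in Appendix \ref{app:sampling}, shows that they are rare and that they cannot reduce the determinant by much.

\begin{lemma}
\label{lem:sampling}
Let $d$ be large enough in terms of $B$. Suppose that $N\geq d^3$, $\alpha\geq1/\log_2d$ and $N^{-1/8}\leq\delta\leq1/4$. The following hold conditionally on the data and on the past before the resampling that creates stage $k\geq1$.
\begin{itemize}
\item[(i)] Stage $k$ fails to be $\delta$-typical with probability at most $p=\exp(-N^{3/4}/2)$.
\item[(ii)] There is a variable $Y_k\geq0$, determined by $\Sigma_{k-1}$ and the new particles, such that the covariance $S$ of every $(B,\delta)$-balanced weighting of these particles satisfies $D(S)\geq e^{-Y_k}D_{k-1}$. Moreover $\Prob(Y_k>y)\leq N^{d+3}e^{-y/2}$ and $\E Y_k^2\leq N$.
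\end{itemize}
\end{lemma}

In the next theorem, the positive weights and the resampling times may depend in any way on the data and on the past of the algorithm. They need not come from a likelihood.

\begin{theorem}
\label{th:growth}
Let $B\geq1$ and $\varepsilon\in(0,1)$. Suppose that $d$ is large enough in terms of $B$ and $\varepsilon$, and that
\begin{equation}
\label{eq:range}
N\geq d^3,\qquad\alpha\geq\frac{1+\varepsilon}{\log_2\min(d,\log N)} .
\end{equation}
There is $\delta\in(0,1/4]$, depending only on $B$, $\varepsilon$ and $\alpha$, with the following property. Almost surely, if there are infinitely many stages and all but finitely many are $(B,\delta)$-balanced, then
\[
\liminf_{k\to\infty}\frac1k\log D_k>0 .
\]
\end{theorem}

\begin{proof}
With $\Gamma$ as in lemma \ref{lem:window}, take
\[
\gamma=\tfrac16\log(1+\varepsilon/2),\qquad L=\lceil(1+\varepsilon/2)/\alpha\rceil,\qquad\delta=\Gamma^{-2^L(1+1/\gamma)} .
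\]
Let $K=\min(d,\log N)$, which tends to infinity with $d$ uniformly in $N\geq d^3$. Then $2^L\leq2K^{(1+\varepsilon/2)/(1+\varepsilon)}=o(K)$. For large $d$ we thus have $2^{L+1}\log\Gamma\leq\gamma^2d$ and $\delta\geq N^{-1/8}$, and both lemmas apply.

Define $\Psi_k=\sum_{j=0}^{L-1}(1-j/L)\log D_{k-j}$, so that
\[
\Psi_k-\Psi_{k-1}=\log D_k-\frac1L\sum_{j=1}^L\log D_{k-j}.
\]
Let $\chi_k$ be the indicator that one of the stages $k-L+1,\dots,k$ is atypical. Work on the event in the statement, with $k$ so large that these stages are balanced. If $\chi_k=0$, the increment of $\Psi$ is at least $3\gamma$, by lemma \ref{lem:window}, the bound $\alpha L\geq e^{6\gamma}$ and the concavity of the logarithm. If $\chi_k=1$, we use lemma \ref{lem:sampling}(ii). In both cases,
\[
\Psi_k-\Psi_{k-1}\geq3\gamma-\chi_k\,(3\gamma+Y_{k-L+1}+\dots+Y_k).
\]

For a stage that never begins, set $Y_k=0$ and call the stage typical. Lemma \ref{lem:sampling} bounds the conditional fourth moments of $Y_k$ uniformly in $k$, so the strong law for martingale differences applies. Almost surely, the upper limits of the running averages of $\chi_k$ and of $Y_k^2$ are at most $Lp$ and $N$. The Cauchy--Schwarz inequality gives
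\[
\liminf_{k\to\infty}\frac{\Psi_k}k\geq3\gamma-\sqrt{Lp}\,\big(3\gamma+L\sqrt N\big).
\]
This is positive for large $d$, since $L\leq1+\log_2\log N$. Finally,
\[
\frac{2\Psi_k}{L+1}\leq\max_{0\leq j<L}\log D_{k-j}\leq\log D_k+Y_{k-L+1}+\dots+Y_k,
\]
and $Y_k=o(k)$ almost surely by the Borel--Cantelli lemma.
\end{proof}

\subsection{Consequences for the error}

By theorem \ref{th:growth}, a filter that keeps resampling can remain bounded only by passing infinitely often through unbalanced weights. Under the ESS rule, such weights must be produced by a single observation. If the cloud is small and close to $\theta^*$, a single observation cannot do this.

\begin{theorem}
\label{th:error}
Let $\tau,\varepsilon\in(0,1)$ and $G\geq4$. Suppose that $d$ is large enough in terms of $\tau$, $\varepsilon$ and $G$, and that Eq.~(\ref{eq:range}) holds. For every fixed sequence of positive likelihoods and every $\theta^*$, the algorithm of section \ref{sec:setting} has the following properties almost surely.
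\begin{itemize}
\item[(a)] If $g_n(x)\leq G\,g_n(x')$ for all $n,x,x'$, then $\liminf_n\RMSE_n>0$. If in addition resampling occurs infinitely often, then $\RMSE_n\to\infty$.
\item[(b)] Let $r_n\in(0,1]$ be such that $g_n(x)\leq2g_n(x')$ for all $x,x'$ within distance $r_n$ of $\theta^*$. Then $\limsup_n\mathcal{E}_n/r_n>0$. If resampling occurs infinitely often, this upper limit is at least a positive constant depending only on $\tau$, $\varepsilon$ and $\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
Almost surely no particle ever equals $\theta^*$. If resampling stops, the particles are frozen and the error stays above their minimal distance to $\theta^*$, which proves both claims. Assume from now on that there are infinitely many stages. At the last step $n$ of stage $k$, let $v$ and $w$ be the weights before and after multiplication by $g_n$. The weights $v$ have $\ESS\geq\tau N$, since either they are uniform or they did not trigger resampling. So they are $(\tau^{-1/2},0)$-balanced.

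In case (a), $w^i\leq Gv^i$. All the weightings that occur are therefore $(G\tau^{-1/2},0)$-balanced, and $D_k$ grows geometrically by theorem \ref{th:growth}. Throughout stage $k$, lemma \ref{lem:sampling}(ii) gives $\RMSE_n^2\geq d\,e^{-Y_k}D_{k-1}$. This tends to infinity because $Y_k=o(k)$.

In case (b), take $\delta$ from theorem \ref{th:growth} with $B=4\tau^{-1/2}$. Suppose that $\mathcal{E}_n\leq\sqrt\delta\,r_n$ for all large $n$. By Markov's inequality, both $v$ and $w$ then put mass at most $\delta$ outside the ball of radius $r_n$ about $\theta^*$. For a particle $x^i$ inside this ball,
\[
\sum_jv^jg_n(x^j)\geq(1-\delta)\,g_n(x^i)/2\geq g_n(x^i)/4,
\]
so $w^i\leq4v^i$. Hence all late stages are $(B,\delta)$-balanced, and $D_k\to\infty$. This contradicts $d\,D_k\leq\mathcal{E}_{n_{k+1}}^2\leq1$. Therefore $\limsup_n\mathcal{E}_n/r_n\geq\sqrt\delta$.
\end{proof}

\begin{corollary}
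\label{cor:main}
Let $\tau,\varepsilon\in(0,1)$, and let $d$ be large enough in terms of $\tau$ and $\varepsilon$. Run the algorithm with the standard bandwidth (\ref{eq:standard}) and
\[
d^3\leq N\leq\big((1-\varepsilon)\log_2d\big)^{d/2}.
\]
If the functions $\log g_n$ have a common Lipschitz constant on a fixed neighborhood of $\theta^*$, then $\limsup_n\mathcal{E}_n>0$ almost surely. In the Gaussian model of section \ref{sec:gauss}, $\limsup_n\sqrt{\log n}\;\mathcal{E}_n>0$ almost surely.
\end{corollary}

\begin{proof}
We have $\alpha_h\geq(1-o(1))N^{-2/d}$ as $d\to\infty$, uniformly in $N$. If $N\leq e^d$, this is bounded away from zero, while the bandwidth required in Eq.~(\ref{eq:range}) tends to zero. If $N>e^d$, then $\min(d,\log N)=d$, and Eq.~(\ref{eq:range}) holds for large $d$ because $1/(1-\varepsilon)>1+\varepsilon$.

Now apply theorem \ref{th:error}(b), conditionally on the data. In the Lipschitz case, $r_n$ can be taken constant. In the Gaussian model, $\log g_n$ varies by at most $2r|\eta_n|+r^2/2$ on the ball of radius $r$ about $\theta^*$. For $r_n=1/(4+4|\eta_n|)$ this is at most $17/32<\log2$. Almost surely $|\eta_n|\leq2\sqrt{\log n}$ for all large $n$, which gives the last claim.
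\end{proof}

The Lipschitz condition holds for logistic regression with bounded covariates, and for location models with Laplace or Student noise. Part (a) of theorem \ref{th:error} covers binary regression with response probabilities confined to a fixed interval such as $[0.1,0.9]$.

\subsection{Sharpness of the threshold}

The logarithm in theorem \ref{th:growth} is not a loss in the proof. Consider the recursion without Monte Carlo error, driven by weight functions $\varphi_k\geq0$ of normalized ESS at least $\tau$:
\begin{equation}
\label{eq:exact}
\begin{gathered}
\nu_0=\Nor(0,I_d),\qquad\rho_k=\varphi_k\nu_k,\qquad\nu_{k+1}=\rho_k*\Nor(0,\alpha\Sigma_k),\\
\nu_k(\varphi_k)=1,\qquad\nu_k(\varphi_k^2)\leq1/\tau .
\end{gathered}
\end{equation}
As before, $\Sigma_k$ is the covariance of $\rho_k$.

\begin{proposition}
\label{prop:sharp}
Let $\tau,\varepsilon\in(0,1)$, and let $d$ be large enough in terms of $\tau$ and $\varepsilon$. If $\alpha\geq(1+\varepsilon)/\log_2d$, then $D_k$ tends to infinity geometrically for every choice of weights in Eq.~(\ref{eq:exact}). If $\alpha=(1-\varepsilon)/\log_2d$, then there is a choice for which $\nu_k(|x|^2)$ tends to zero geometrically.
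\end{proposition}

\begin{proof}
The proof of lemma \ref{lem:window} applies unchanged with $B=\tau^{-1/2}$, $\delta=0$ and $\tilde\rho_k=\rho_k$. With $\gamma$ and $L$ as in the proof of theorem \ref{th:growth}, it gives $D_k\geq e^{3\gamma}\min_{1\leq j\leq L}D_{k-j}$. This proves the first claim. The weights for the second are constructed in Appendix \ref{app:sharp}.
\end{proof}

\section{Conclusions}
\label{sec:concl}

A resampling ratio removes the error floor of the RPF only if the bandwidth is small enough. In the absence of Monte Carlo error, the critical value of $\alpha$ is asymptotic to $\log(1/\tau)/d$ for the isotropic Gaussian model, and to $1/\log_2d$ for the most favorable weights with the prescribed ESS. The standard bandwidth, which was designed for density estimation, reaches either value only for a superexponential number of particles. The second obstruction holds for the finite particle system itself, in the range of corollary \ref{cor:main}.

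Several questions remain open. The results of section \ref{sec:general} are asymptotic in $d$ and do not cover $N<d^3$. For unbounded likelihood ratios they bound the error along a subsequence of times. For the finite particle system in the Gaussian model, we have not settled the range between $(\log_2d)^{d/2}$ and $(d/\kappa)^{d/2}$ particles, and theorem \ref{th:rate} does not imply that this system succeeds beyond it. Finally, our bounds do not apply to kernels with shrinkage \cite{West93,LiuWest01} or to the decreasing bandwidths of \cite{CKC}. They show that the ESS rule is no substitute for such a correction.

\begin{thebibliography}{99}

\bibitem{Anderson55}
Anderson, T.W.: The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc. \textbf{6}, 170--176 (1955)

\bibitem{BBL08}
Bengtsson, T., Bickel, P., Li, B.: Curse-of-dimensionality revisited: collapse of the particle filter in very large scale systems. arXiv:0805.3034 (2008)

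\bibitem{BCJ14}
Beskos, A., Crisan, D., Jasra, A.: On the stability of sequential Monte Carlo methods in high dimensions. Ann. Appl. Probab. \textbf{24}, 1396--1445 (2014)

\bibitem{CKC}
Carmier, P., Kyrgyzov, O., Courn\`ede, P.-H.: A critical analysis of resampling strategies for the regularized particle filter. arXiv:1705.04219 (2017)

\bibitem{Chen24}
Chen, Y., Gerber, M., Andrieu, C., Douc, R.: Self-organizing state-space models with artificial dynamics. arXiv:2409.08928 (2024)

\bibitem{Chopin02}
Chopin, N.: A sequential particle filter method for static models. Biometrika \textbf{89}, 539--552 (2002)

\bibitem{CCK23}
Chopin, N., Crucinio, F.R., Korba, A.: A connection between tempering and entropic mirror descent. arXiv:2310.11914 (2023)

\bibitem{DL01}
Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. Springer (2001)

\bibitem{GerberDouc22}
Gerber, M., Douc, R.: A global stochastic optimization particle filter algorithm. Biometrika \textbf{109}, 937--955 (2022)

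\bibitem{LeGland98}
Le Gland, F., Musso, C., Oudjane, N.: An analysis of regularized interacting particle methods for nonlinear filtering. In: Proc. 3rd IEEE European Workshop on Computer-Intensive Methods in Control and Signal Processing, pp. 167--174 (1998)

\bibitem{LeGland04}
Le Gland, F., Oudjane, N.: Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. Ann. Appl. Probab. \textbf{14}, 144--187 (2004)

\bibitem{LiuWest01}
Liu, J., West, M.: Combined parameter and state estimation in simulation-based filtering. In: Sequential Monte Carlo Methods in Practice, Ch.~10. Springer (2001)

\bibitem{Musso01}
Musso, C., Oudjane, N., Le Gland, F.: Improving regularised particle filters. In: Sequential Monte Carlo Methods in Practice, Ch.~12. Springer (2001)

\bibitem{Surace19}
Surace, S.C., Kutschireiter, A., Pfister, J.-P.: How to avoid the curse of dimensionality: scalability of particle filters with and without importance weights. SIAM Review \textbf{61}, 79--91 (2019)

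\bibitem{Teytaud06}
Teytaud, O., Gelly, S.: General lower bounds for evolutionary algorithms. In: Parallel Problem Solving from Nature IX, pp. 21--31. Springer (2006)

\bibitem{West93}
West, M.: Approximating posterior distributions by mixtures. J. Roy. Stat. Soc. B \textbf{55}, 409--422 (1993)

\end{thebibliography}

\appendix

\section{Finite-sample estimates}
\label{app:sampling}

We prove lemma \ref{lem:sampling}.

\medskip\noindent\emph{Part (i).}
Let $\nu$ be the empirical measure of $N$ independent points, and let $\bar\nu$ be the average of their laws. For a class of sets with Vapnik--Chervonenkis dimension at most $v$, the variable $Z=\sup_A|\nu(A)-\bar\nu(A)|$ satisfies
\[
\E Z\leq2\sqrt{\frac{2\log\big(2(N+1)^v\big)}N},\qquad\Prob(Z>\E Z+t)\leq e^{-2Nt^2}.
\]
The first bound follows from symmetrization and Sauer's lemma, and the second is the bounded differences inequality \cite[Chs.~2--4]{DL01}. Neither argument needs the points to have the same law.

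We use the sets $\{Q>0\}$, where $Q$ is a polynomial of degree at most two. These polynomials form a vector space of dimension $(d+1)(d+2)/2$, which bounds the Vapnik--Chervonenkis dimension. For $d\geq4$ this is at most $d^2\leq N^{2/3}$. For large $d$ we thus have $\E Z\leq N^{-1/8}/2$, and so $\Prob(Z>N^{-1/8})\leq\exp(-N^{3/4}/2)$.

Apply this to the particles of stage $k$, under the conditioning described after Eq.~(\ref{eq:select}). Each Gaussian function in definition \ref{def:balanced} can be written as $f=\int_0^11_{\{f>t\}}dt$, and its level sets belong to our class. Hence $|\nu(f)-\bar\nu(f)|\leq Z$ simultaneously for all such $f$.

\medskip\noindent\emph{Part (ii).}
For indices $i_0<\dots<i_d$, form the matrix with columns $(\alpha\Sigma_{k-1})^{-1/2}(x^{i_j}-x^{i_0})$, $1\leq j\leq d$. Let $\omega^d$ be the smallest absolute determinant among these matrices.

Condition on the selected ancestors and on $x^{i_0}$. The columns are then independent Gaussian vectors with identity covariance. The absolute determinant is the product of the distances from each column to the span of the preceding ones. Each distance is at most $t$ with probability at most $t$, as one sees by projecting on a unit vector orthogonal to that span. A union bound gives $\Prob(\omega\leq t)\leq dN^{d+1}t$.

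Now take any $(B,\delta)$-balanced weighting, with mean $m$ and covariance $S$. The set $A$ of particles with weight at least $1/(4N)$ has mass at least $3/4$. Balance gives $3/4\leq B\sqrt{|A|/N}+1/4$, so $|A|\geq N/(4B^2)\geq d+1$ for large $d$. Choose $i_0<\dots<i_d$ in $A$. In the order of symmetric matrices,
\[
S\succeq\frac1{4N}\sum_{j=0}^d(x^{i_j}-m)(x^{i_j}-m)^T\succeq\frac1{4N(d+1)}\sum_{j=1}^d(x^{i_j}-x^{i_0})(x^{i_j}-x^{i_0})^T .
\]
The second inequality uses $\sum_{i<j}(c_i-c_j)^2\leq(d+1)\sum_jc_j^2$ for real $c_0,\dots,c_d$. Hence $D(S)\geq e^{-Y_k}D_{k-1}$, where
\[
e^{-Y_k}=\min\left(1,\frac{\alpha\omega^2}{4N(d+1)}\right).
\]
For $y\geq0$ and large $d$,
\[
\Prob(Y_k>y)\leq dN^{d+1}\sqrt{4N(d+1)/\alpha}\;e^{-y/2}\leq N^{d+3}e^{-y/2}.
\]
So $Y_k$ is stochastically dominated by $2(d+3)\log N$ plus an exponential variable of mean $2$. Since $d\leq N^{1/3}$, its second moment is at most $N$ for large $d$. \qed

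\section{Weights that contract the cloud}
\label{app:sharp}

We prove the second claim of proposition \ref{prop:sharp}. All balls are centered at the origin, and all limits are taken as $d\to\infty$.

\medskip\noindent\emph{Elementary weights.}
Let $c=\sqrt{1/\tau-1}$ and $\psi(p)=\min\big(1,p+c\sqrt{p(1-p)}\big)$. For a ball $A$ with $\nu_k(A)=p\in(0,1)$, let $\varphi_A$ be the density with respect to $\nu_k$ that is constant on $A$, constant outside $A$, and gives $A$ the mass $\psi(p)$. Then
\[
\nu_k(\varphi_A^2)=1+\frac{(\psi(p)-p)^2}{p(1-p)}\leq\frac1\tau .
\]
By convexity, averages of such densities are admissible in Eq.~(\ref{eq:exact}). They are non-increasing functions of $|x|$. So they do not decrease the mass of any ball, and they do not increase the second moment. We shall use the bounds
\begin{equation}
\label{eq:psi}
\psi(p)\geq\min(1,c)\sqrt p,\qquad\psi(p)\geq\min(1,p/\tau).
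\end{equation}
The second holds because $\psi(p)<1$ implies $1-p>c^2p$.

With these weights all measures are rotation invariant, and the kernel is $\Nor(0,h_k^2I_d)$ with $h_k^2d=\alpha\rho_k(|x|^2)$. The second moments $U_k=\nu_k(|x|^2)$ satisfy
\[
U_{k+1}=(1+\alpha)\rho_k(|x|^2)\leq(1+\alpha)U_k .
\]

\medskip\noindent\emph{The schedule.}
Choose an integer $J$ with $(1-\varepsilon^2)e^{1/J}<1$. Put $c_1=\min(1,c)/(2J)$, and choose an integer $t_0$ with $c_1^2\tau^{-t_0}\geq2e$. Divide time into blocks of length $\ell=\lceil(1+\varepsilon)(\log_2d)/J\rceil$, and put $L=J\ell$. Then $\alpha L\to1-\varepsilon^2$.

At the start $k_0$ of each block, create a ball with squared radius $2\alpha U$, where $U=U_{k_0}$. It lives for $J$ blocks. At each convolution during its life, its squared radius is increased by $h_k^2d+Ud^{-1/4}$. In the last $t_0$ steps of each block, use the weight $\varphi_A$ of the oldest live ball. In the other steps, use the average of $\varphi_A$ over the live balls, of which there are at most $J$.

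\medskip\noindent\emph{Each ball ends with mass one.}
At creation, $\nu_{k_0}=\rho*\Nor(0,h^2I_d)$ for some $\rho$ with $h^2d=\alpha\rho(|x|^2)\leq\alpha U$. For $k_0=0$ we can take $\rho=\Nor(0,I_d/(1+\alpha))$. Let $\xi\sim\Nor(0,I_d)$. The symmetry of the ball and Markov's inequality give
\[
\Prob(x+h\xi\in A)\geq e^{-|x|^2/(2h^2)}\,\Prob(h\xi\in A)\geq\tfrac12e^{-|x|^2/(2h^2)} .
\]
By Jensen's inequality, the initial mass of the ball is at least $\frac12e^{-d/(2\alpha)}$.

For large $d$ we have $U_k\leq eU$ during the life of the ball, and its squared radius stays below $3U$. For $x$ in the ball, $|x+h_k\xi|^2$ has mean $|x|^2+h_k^2d$ and variance $4h_k^2|x|^2+2h_k^4d\leq54U^2/d$. By Chebyshev's inequality, the enlarged ball retains a fraction at least $1-54d^{-1/2}$ of the mass at each convolution.

By Eq.~(\ref{eq:psi}), an averaging step therefore takes the mass $p$ to at least $c_1\sqrt p$. So it at least halves the positive part of $\log(c_1^2/p)$, which starts at most at $d/(2\alpha)$. The $Jt_0$ other steps increase this quantity by $o(1)$ in total. There are $L-Jt_0\geq\log_2(d/\alpha)$ averaging steps, so $p\geq c_1^2/e$ before the last $t_0$ steps of the ball's life. By the second bound in Eq.~(\ref{eq:psi}) and the choice of $t_0$, the last reweighting gives the ball mass one.

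\medskip\noindent\emph{Contraction.}
Let $\bar U$ be the largest of $U_{k_0},U_{k_0+\ell},\dots,U_{k_0+(J-1)\ell}$. During the life of the ball, $U_k\leq(1+\alpha)^\ell\bar U\leq e^{1/J}\bar U$. The second moment after the last reweighting is at most the squared radius, so
\[
U_{k_0+L}\leq(1+\alpha)\big(2\alpha+\alpha Le^{1/J}+Ld^{-1/4}\big)\bar U .
\]
The factor tends to $(1-\varepsilon^2)e^{1/J}<1$. For large $d$, the second moment at the start of a block is thus at most a fixed fraction of its maximum over the starts of the $J$ preceding blocks. Within a block it grows by a factor at most $e^{1/J}$. Hence $U_k\to0$ geometrically. \qed

\end{document}
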